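\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\FCR}{\operatorname{FCR}}
\newcommand{\Ro}{\mathcal{R}_{\mathrm{orig}}}
\newcommand{\Rt}{\mathcal{R}_{\mathrm{twin}}}

\title{One Random Interval: A Short Proof of False Coverage Rate Control for TwinPoSI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
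Confidence intervals that are reported only for selected features can miss their targets more often than their nominal level suggests. The TwinPoSI method of Wang, Li and Li widens such intervals by an amount calibrated on $B$ synthetic datasets. Their main theorem bounds the false coverage rate (FCR) by the nominal level, plus an approximation error, plus $\sqrt{\pi/(8B)}$. We give a three-step proof of this theorem, with the same hypotheses and the same constant. The proof follows a single reported interval, drawn at random. The distance by which it initially misses its target has a valid $p$-value. Hoeffding's inequality, applied once at that distance, bounds the chance of noncoverage by a function of the $p$-value, and integrating this function gives the theorem. An example shows that the probabilistic hypotheses used here allow no Monte Carlo term of smaller order.
\end{abstract}

\section{Introduction}

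Analysts of high-dimensional data commonly use one dataset both to choose features and to attach confidence intervals (CIs) to them. Post-selection inference (PoSI) aims to keep these intervals reliable despite the reuse. A standard measure of reliability is the false coverage rate (FCR) of \citet{by2005}, which is the mean fraction of reported intervals that miss their targets.

The setting is the linear model $\by=\bX\bbeta^*+\boldsymbol\varepsilon$, with fixed design $\bX\in\mathbb R^{n\times p}$ and noise $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. A procedure selects a set $\hat\cS\subseteq\{1,\dots,p\}$ and reports an interval $\mathrm{CI}_j$ for each $j\in\hat\cS$, so that
\[
\FCR=\Ex\left[\frac{|\{j\in\hat\cS:\beta_j^*\notin\mathrm{CI}_j\}|}{|\hat\cS|\vee1}\right].
\]

Established approaches to PoSI protect against all selections simultaneously \citep{berk2013}, condition on the selection \citep{lee2016}, or split the sample \citep{cox1975}. The \textit{TwinPoSI} method of \citet{wang2026} instead calibrates the intervals by simulation, as \citet{loh1987} did for a single interval. It draws $B$ datasets from the fitted model, called \textit{statistical twins}, and finds the least widening $\hat T_q$ that brings their average noncoverage proportion down to the level $q$. The main guarantee, Theorem~2 of \citet{wang2026}, is that the FCR exceeds $q$ by at most $\sqrt{\pi/(8B)}$ and a term measuring the quality of the twins.

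The difficulty in this theorem is that the twins, and hence $\hat T_q$, depend on the data on which coverage is evaluated. Related results on monotone losses use pointwise concentration \citep{bates2021}, uniform concentration \citep{nguyen2024}, or exchangeability \citep{angelopoulos2024}. They concern a test point that is independent of, or exchangeable with, the calibration sample. Neither property is assumed here. In particular, the FCR need not equal the mean of the risk curve evaluated at $\hat T_q$, so controlling that value does not finish the proof.

The bootstrap literature handles this kind of dependence for a single statistic. One transforms the statistic by its distribution function \citep{beran1987} and averages a binomial probability over the resulting, nearly uniform, variable \citep{hall1986}. \citet{paul2026} give finite-sample results of this type, and \citet{barber2026} study Monte Carlo tests without joint exchangeability. In these results each replicate contributes an indicator. A twin contributes a proportion over its own selected set, so the results do not apply directly.

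In this paper, we carry the single-statistic argument over to the FCR by drawing one reported interval at random. The FCR then becomes the probability that a scalar $V$, determined before calibration, exceeds $\hat T_q$. We examine the twins only at the point $V$. As a result, the proof needs no empirical-process bound, no inversion of the risk curves, no oracle threshold, and no step that decouples $\hat T_q$ from the data. It also treats ties and atoms without separate cases. The ingredients are known. Averaging over a $p$-value is Hall's device, the use of monotonicity to make pointwise concentration suffice appears in \citet{bates2021}, and writing a proportion as a probability over a random index is folklore \citep[see, e.g.,][Appendix~C.3]{koning2023}.

\citet{wang2026} defer their own proof to an Appendix~D, which was not included in the text available to us, and we know of no other proof. We therefore cannot compare the two arguments line by line or exclude overlap between them. Their constant is the integral of Hoeffding's bound, which suggests that they use the same tail estimate. Our claim to simplicity rests on the reduction just described, after which only two textbook facts are needed. Both are proved below.

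Section~\ref{sec:method} recalls the procedure. Section~\ref{sec:theory} states the theorem, explains the argument, and gives an example concerning the Monte Carlo term. Section~\ref{sec:discussion} discusses scope and limitations. Appendix~\ref{app:proof} contains the proof, and Appendix~\ref{app:facts} contains the two facts.

\section{The TwinPoSI Procedure}
\label{sec:method}

All definitions in this section are due to \citet{wang2026}. Fix $q\in(0,1)$ and an integer $B\ge1$.

\subsection{Initial Intervals}

An estimation procedure $\mathcal E$, such as the LASSO, produces $\hat\bbeta=\mathcal E(\by,\bX)$ and $\hat\cS=\{j:\hat\beta_j\ne0\}$. A preliminary bootstrap supplies an initial interval $[\hat c_j^{\mathrm{init}},\hat C_j^{\mathrm{init}}]$ for every feature $j$; its construction plays no role below. For $t\ge0$, the widened intervals and their noncoverage proportion are
\[
\hat I_j(t)=[\hat c_j^{\mathrm{init}}-t,\ \hat C_j^{\mathrm{init}}+t],
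\qquad
L(t)=\frac{|\{j\in\hat\cS:\beta_j^*\notin\hat I_j(t)\}|}{|\hat\cS|\vee1}.
\]

\subsection{Calibration by Statistical Twins}

For $b=1,\dots,B$, the $b$th twin is $\tilde\by^{(b)}=\bX\hat\bbeta+\hat\sigma\tilde{\mathbf Z}^{(b)}$, where $\hat\sigma$ estimates $\sigma$ and $\tilde{\mathbf Z}^{(b)}$ is a fresh standard Gaussian vector. Refitting gives $\tilde\bbeta^{(b)}=\mathcal E(\tilde\by^{(b)},\bX)$, with support $\tilde\cS^{(b)}$. The intervals of a twin are translates of the original ones, and their targets are the entries of $\hat\bbeta$:
\[
\tilde I_j^{(b)}(t)=\hat I_j(t)+(\tilde\beta_j^{(b)}-\hat\beta_j),
\qquad
L_b(t)=\frac{|\{j\in\tilde\cS^{(b)}:\hat\beta_j\notin\tilde I_j^{(b)}(t)\}|}{|\tilde\cS^{(b)}|\vee1}.
\]
The functions $L,L_1,\dots,L_B$ are non-increasing and right-continuous, with values in $[0,1]$. TwinPoSI computes
\begin{equation}\label{eq:T}
\hat T_q=\inf\left\{t\ge0:\frac1B\sum_{b=1}^B L_b(t)\le q\right\}
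\end{equation}
and reports $\hat I_j(\hat T_q)$ for $j\in\hat\cS$. Thus $\FCR=\Ex[L(\hat T_q)]$.

\section{Theoretical Properties of the Calibration}
\label{sec:theory}

\subsection{Finite-Sample and Asymptotic FCR Control}

Let $\cG$ be the $\sigma$-field of everything known before the twins are drawn. In particular, $\hat\cS$ and the initial intervals are $\cG$-measurable. Let $\cC$ be a sub-$\sigma$-field of $\cG$. \citet{wang2026} generate $\cC$ from the noise of the preliminary bootstrap, but any choice is allowed here. The two risk curves are
\[
\Ro(t)=\Ex[L(t)\mid\cC],
\qquad
\Rt(t)=\Ex[L_1(t)\mid\cG],
\]
and, with $[x]_+=\max\{x,0\}$, their one-sided discrepancy is
\begin{equation}\label{eq:delta}
\delta_n=\sup_{t>0}\,[\Ro(t)-\Rt(t)]_+ .
\end{equation}
We compute both curves from regular conditional distributions, so they are non-increasing and right-continuous. This loses no generality: other versions agree with these almost surely at all rational $t$, and so can only increase $\delta_n$.

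\begin{assumption}[\citealp{wang2026}, Assumption~1]\label{ass:dom}
The discrepancy $\delta_n$ tends to zero in probability as $n,p\to\infty$.
\end{assumption}

Assumption~\ref{ass:dom} rules out twins that are asymptotically too optimistic about coverage. It enters only the second half of the theorem.

\begin{theorem}[\citealp{wang2026}, Theorem~2]\label{thm:main}
Let the initial intervals have finite endpoints, and let the twins be i.i.d.\ conditionally on $\cG$. Then, for all $\tau>0$,
\begin{equation}\label{eq:finite}
\FCR\le q+\tau+\pr(\delta_n>\tau)+\sqrt{\frac{\pi}{8B}}.
\end{equation}
If Assumption~\ref{ass:dom} also holds, there is a sequence $\eta_n\to0$, not depending on $B$, such that
\begin{equation}\label{eq:asymptotic}
\FCR\le q+\sqrt{\frac{\pi}{8B}}+\eta_n\qquad\text{for all }B\ge1.
\end{equation}
Hence $\FCR\le q+o(1)$ whenever $B=B_n\to\infty$.
\end{theorem}

The bound \eqref{eq:finite} can be read as an area. Let $V$ be the widening that a randomly drawn reported interval needs in order to cover its target, and let $U$ be the $p$-value of $V$. When $\delta_n\le\tau$, the expected proportion of a twin's intervals that need a widening of at least $V$ is at least $U-\tau$. The drawn interval can fail only if the average of these proportions over the $B$ twins is at most $q$. This has conditional probability at most $g(U)$, where
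\begin{equation}\label{eq:g}
g(u)=\exp\bigl(-2B[u-q-\tau]_+^2\bigr).
\end{equation}
The region under $g$ on $[0,\infty)$ consists of a rectangle of area $q+\tau$ and half of a Gaussian curve, of area $\sqrt{\pi/(8B)}$. Appendix~\ref{app:proof} gives the complete proof.

\subsection{An Example Where the Monte Carlo Rate Is Attained}

Rank and exchangeability arguments typically cost only $O(1/B)$ \citep{hall1986,angelopoulos2024}, so one might hope to replace Hoeffding's inequality by symmetry. The next example, which is not used in the proof, shows that no such bound follows from conditional independence and $\delta_n=0$. It specifies the experiment directly through \textit{miss distances}, meaning the distances from the targets to their unwidened intervals.

\begin{example}\label{ex:rate}
Take $q=1/2$ and $B=2k+1$. Let $V,W_1,\dots,W_B$ be independent and uniform on $(0,1)$, let $\cC$ be trivial, and let $\cG=\sigma(V)$. The original experiment selects one feature, with miss distance $V$. If $V\le1/2$, twin $b$ selects one feature, with miss distance $W_b$. Otherwise it selects two features, with miss distances $W_b$ and $1-W_b$. The twins are i.i.d.\ given $\cG$, and $\Ro(t)=\Rt(t)=[1-t]_+$, so $\delta_n=0$.

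If $V>1/2$, then $L_b(1/2)\le1/2$ for every $b$, and hence $\hat T_q\le1/2<V$. If $V\le1/2$, then $\hat T_q$ is the median $M$ of $W_1,\dots,W_B$, which has the $\mathrm{Beta}(k+1,k+1)$ distribution. Therefore
\[
\FCR-q=\pr(M<V\le\tfrac12)
=\frac{B!}{(k!)^2}\int_0^{1/2}(\tfrac12-x)\,x^k(1-x)^k\,dx
=\frac{1}{2^{B+2}}\binom{B}{k},
\]
where the integral is evaluated by the substitution $z=x(1-x)$. By Stirling's formula, the right side is asymptotic to $1/\sqrt{8\pi B}$.
\end{example}

Thus an argument that uses only the probabilistic structure above, and holds for all $q$, can improve the Monte Carlo term asymptotically by a factor of at most $\pi$. The example is not derived from a LASSO fit, and it does not exclude a better rate for a particular procedure $\mathcal E$.

\section{Discussion}
\label{sec:discussion}

We derived the FCR guarantee of TwinPoSI from the behavior of one randomly drawn interval. The argument uses neither the linear model nor Gaussian noise. It therefore applies unchanged to any conditionally i.i.d.\ twins, including those obtained by resampling residuals. It also compares the two risk curves at only one point, so \eqref{eq:finite} remains true with $\delta_n$ replaced by $\Ro(V-)-\Rt(V-)$, which is never larger.

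Two limitations should be noted. First, Assumption~\ref{ass:dom} is a hypothesis of the theorem, and verifying it for a given selection method is a separate problem. Second, we have not revisited the other results of \citet{wang2026}, which concern projection-based targets and interval length.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Extend $L_b$, $\Ro$ and $\Rt$ by the value $1$ on $t<0$, and write $f(v-)$ for the left limit of $f$ at $v$. Taking left limits in \eqref{eq:delta} gives
\begin{equation}\label{eq:left}
\Rt(v-)\ge\Ro(v-)-\delta_n\qquad\text{for all }v\ge0,
\end{equation}
where at $v=0$ both limits equal $1$.

\paragraph{Step 1: Draw one interval.}
Using a uniform variable $\xi$ independent of everything else, draw $J$ uniformly from $\hat\cS$. Let $V$ be the distance from $\beta_J^*$ to $\hat I_J(0)$, with $V=0$ if $\hat\cS$ is empty. For each $t\ge0$, averaging $\mathbf 1\{V>t\}$ over $\xi$ gives $L(t)$. Hence
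\begin{equation}\label{eq:one}
\FCR=\pr(V>\hat T_q),
\qquad
\pr(V>t\mid\cC)=\Ro(t).
\end{equation}
Put $U=\Ro(V-)$. By the second identity, $\pr(V\ge v\mid\cC)=\Ro(v-)$, so $U$ is the upper-tail $p$-value of $V$ given $\cC$. Fact~\ref{fact:p}, applied conditionally on $\cC$, gives $\pr(U\le u)\le u$ for all $u\in[0,1]$.

\paragraph{Step 2: Evaluate the twins at $V$.}
If $V>\hat T_q$, then \eqref{eq:T} and monotonicity give
\[
\frac1B\sum_{b=1}^B L_b(V-)\le q .
\]
Condition on $(\cG,\xi)$. This fixes $V$, $U$ and $\delta_n$, and leaves the twins with the law they have given $\cG$. The variables $L_b(V-)$ are then i.i.d.\ in $[0,1]$. Their mean is $\Rt(V-)$ by bounded convergence, and this is at least $U-\delta_n$ by \eqref{eq:left}. Hoeffding's inequality (Fact~\ref{fact:h}) yields, with $g$ as in \eqref{eq:g},
\begin{equation}\label{eq:cond}
\pr(V>\hat T_q\mid\cG,\xi)
\le\exp\bigl(-2B[U-\delta_n-q]_+^2\bigr)
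\le\mathbf 1\{\delta_n>\tau\}+g(U).
\end{equation}

\paragraph{Step 3: Integrate.}
Since $g$ is non-increasing and $U$ is stochastically at least as large as a uniform variable on $(0,1)$,
\[
\Ex[g(U)]\le\int_0^1g(u)\,du\le q+\tau+\int_0^\infty e^{-2Bx^2}\,dx=q+\tau+\sqrt{\frac{\pi}{8B}}.
\]
Taking expectations in \eqref{eq:cond} and using \eqref{eq:one} proves \eqref{eq:finite}.

Taking the infimum over $\tau$ gives \eqref{eq:asymptotic} with $\eta_n=\inf_{\tau>0}\{\tau+\pr(\delta_n>\tau)\}$. This quantity does not depend on $B$, because $\delta_n$ involves the law of only one twin. Under Assumption~\ref{ass:dom}, $\limsup_n\eta_n\le\tau$ for every $\tau>0$, so $\eta_n\to0$. \qed

\section{Two Textbook Facts}
\label{app:facts}

The standard proofs are included so that the argument depends on no outside result.

\begin{fact}[Validity of $p$-values]\label{fact:p}
Let $V$ be a real random variable and let $H(v)=\pr(V\ge v)$. Then $\pr(H(V)\le u)\le u$ for all $u\in[0,1]$.
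\end{fact}

\begin{proof}
Since $H$ is non-increasing, the set $\{v:H(v)\le u\}$ is either empty or an increasing union of half-lines $[v_m,\infty)$ with $H(v_m)\le u$. Each of these contains $V$ with probability at most $u$, and hence so does their union.
\end{proof}

\begin{fact}[\citealp{hoeffding1963}]\label{fact:h}
Let $Y_1,\dots,Y_B$ be i.i.d.\ in $[0,1]$ with mean $r$, and let $q\in(0,1)$. Then $\pr(\sum_bY_b\le Bq)\le\exp(-2B[r-q]_+^2)$.
\end{fact}

\begin{proof}
The claim is trivial unless $q<r<1$. In that case $\theta=q(1-r)/\{r(1-q)\}$ lies in $(0,1)$, and convexity gives $\Ex[\theta^{Y_b}]\le1-r+r\theta=(1-r)/(1-q)$. By Markov's inequality applied to $\theta^{\sum_bY_b}$,
\[
\pr\Bigl(\sum_bY_b\le Bq\Bigr)
\le\left\{\Bigl(\frac rq\Bigr)^{q}\Bigl(\frac{1-r}{1-q}\Bigr)^{1-q}\right\}^{B}
=\exp\left(-B\int_q^r\frac{x-q}{x(1-x)}\,dx\right).
\]
The integral is at least $2(r-q)^2$, because $x(1-x)\le1/4$.
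\end{proof}

\end{document}
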